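# Convergence Rate versus Computing Time for Bayesian Regression with Design-Independent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian linear regression with $n$ observations, $p=\lceil\exp(n^\zeta)\rceil$ bounded predictors, $0<\zeta<1$, and coefficients in the unit $\ell_1$ ball. Uniformly over designs, the Lasso has squared prediction error of order $n^{-(1-\zeta)/2}$ and runs in time nearly linear in $p$. Assuming a weak form of the nonuniform exponential time hypothesis, we prove that no prior chosen independently of the design can match this. Suppose the posterior contracts uniformly at squared Hellinger rate $n^{-a}$, where $\max(0,1/2-\zeta)<a\le(1-\zeta)/2$. Then approximating the posterior mean of the fitted values, or one posterior draw, takes worst-case time $\exp(n^{a+\zeta-o(1)})$ for infinitely many $n$, even on correctly specified data. Both exponents are sharp. Enumerating sparse projections gives rate $n^{-a}$ in time $\exp(O(n^{a+\zeta}))$, and every $a<1/2-\zeta$ is attainable in time nearly linear in $p$. In particular, under the same hypothesis, when $\zeta\ge1/2$ no such posterior has both a uniform polynomial rate and a polynomial time algorithm.

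## 1 Introduction

When predictors vastly outnumber subjects, a regression method has to be judged by its running time as well as its accuracy. The basic model is
$$
y=X\gamma_0+z,\qquad z\sim\mathcal N(0,I_n), \tag{1}
$$
with $X$ an $n\times p$ matrix. Jiang (2007) obtained polynomial convergence rates for Bayesian variable selection with bounded predictors, bounded $\|\gamma_0\|_1$ and $\log p=O(n^\zeta)$, for any $\zeta<1$. He needed no restriction on collinearity, but his posterior is a sum over an enormous number of models. In the same setting the Lasso is cheap and has squared prediction error $O(\sqrt{\log p/n})$, which is the minimax order (Raskutti et al., 2011; Rigollet and Tsybakov, 2011).

Guhaniyogi and Dunson (2013) sought a posterior that keeps Jiang's guarantees and can actually be computed. They proposed compressing the predictors with a random matrix, and stated a squared Hellinger rate of $n^{-(1-\zeta)}$ up to logarithms. That rate is faster than minimax, so it cannot hold uniformly. Their proof checks prior concentration at one design point at a time, whereas it is needed at all points at once. Their question remains: is there any prior for which both aims are met?

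Existing computational guarantees for sparse priors restrict the design. Yang et al. (2016) use eigenvalue and signal strength conditions, while Montanari and Wu (2024) and Kumar et al. (2025, 2026) treat random or nearly isometric designs. Negative results concern particular algorithms (Bandeira et al., 2023) or specially constructed priors (Gupta et al., 2024). The barriers of Zhang et al. (2014) and Foster et al. (2015) concern procedures required to return a sparse vector, whether Bayesian or not. None of these excludes a well-chosen prior for a problem that convex optimization already solves.

We answer the question for all priors that do not depend on $X$, conditionally on the hardness of 3SAT and in the worst case over bounded designs. Up to factors $n^{o(1)}$, the best squared rate of a polynomial time posterior is
$$
\min\Big\{1,\frac{\log p}{\sqrt n}\Big\},\qquad\text{compared with}\qquad \sqrt{\frac{\log p}{n}}\quad\text{for the Lasso.}
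$$
Any polynomial improvement, to a rate $n^{-a}$, costs essentially as much as listing all models with $n^a$ predictors. The prior need not be sparse, exchangeable or easy to describe. The bound applies to every algorithm, including one that only approximates the posterior mean.

Section 2 describes the constructions and Section 3 states the theorems. Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Proposed Approach

### 2.1 Averaging over all projections

The upper bounds use a compressed regression prior. Let $\Phi$ be an $m\times p$ matrix whose rows $\phi_1,\dots,\phi_m$ are independent and uniform on the signed coordinate vectors. Give every compressed predictor the coefficient $1/m$. Thus $\Pi^{(m)}$ is the law of
$$
\gamma=\frac1m\sum_{l=1}^m\phi_l. \tag{2}
$$
Its posterior averages over all $(2p)^m$ projections. Small $m$ gives the best rate. When $m$ slightly exceeds $\sqrt n$, changing one row moves the fitted vector by less than the noise level, and we show that the Gibbs sampler then mixes rapidly.

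### 2.2 Using random projection against the prior

The lower bound uses a sparse random projection to build a hard design. Half of the observations force the posterior to keep $\|\gamma\|_2$ small. In the other half, a tiny random fraction of the predictors receive columns from a dictionary, and all other predictors are zero. The prior cannot anticipate these active predictors. To contract, it must fit the signal using few of them, with substantial coefficients.

Hardness does not follow immediately, because an arbitrary prior could favor supports that happen to be easy. We show that a modest increase in the active fraction allows any prescribed columns to be attached to the favored coefficients, with little loss of marginal likelihood. This takes the place of exchangeability.

The prior could also react to a hard dictionary by splitting its coefficients into many smaller ones. An induction over scales finds a design at which further splitting is expensive. At that scale the marginal likelihood reveals whether a formula is satisfiable, and a constant number of posterior means or draws suffices to read off the answer.

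## 3 Convergence Rates of Computable Predictive Densities

### 3.1 Notation and Framework

Fix $\zeta\in(0,1)$ and let $p=\lceil\exp(n^\zeta)\rceil$. Call $(X,\gamma_0)$ *admissible* if $X\in[-1,1]^{n\times p}$ and $\|\gamma_0\|_1\le1$. Unmarked norms are Euclidean. Under the empirical measure of the predictors, the Hellinger distance between predictive densities with mean vectors $\theta,\theta'$ satisfies
$$
d^2(\theta,\theta')=\frac2n\sum_{r=1}^n\big\{1-e^{-(\theta_r-\theta_r')^2/8}\big\}\le\frac{\|\theta-\theta'\|^2}{4n}.
$$

A *prior* is any sequence of Borel probability measures $\Pi_n$ on $\mathbb R^p$ that does not depend on $X$ or $y$. It *attains exponent $a$* if, for some constant $C$,
$$
\sup_{(X,\gamma_0)\ \rm admissible}\mathbb E\,\Pi_n\big\{d^2(X\gamma,X\gamma_0)>Cn^{-a}\mid X,y\big\}\longrightarrow0. \tag{3}
$$

Algorithms may be randomized and may use advice depending on $n$. They read binary digits of $(X,y)$ and return $\hat\theta\in\mathbb Q^n$. An algorithm *approximates the posterior* if, uniformly over admissible pairs and with $y$ drawn from (1),
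$$
\mathbb P\big(\|\hat\theta-\theta^*\|\le n^{1/4}\big)\longrightarrow1. \tag{4}
$$
Here $\theta^*$ is either the posterior mean of $X\gamma$, or a posterior draw of $X\gamma$ coupled with $\hat\theta$. All results hold for both meanings. We write $\mathrm{time}(n)$ for the worst-case running time.

**Hypothesis H.** There is no $c>0$ such that 3SAT with $N$ clauses has Boolean circuits of size $\exp(N^{1-c})$ for all large $N$.

This follows from the nonuniform version of the exponential time hypothesis of Impagliazzo and Paturi (2001).

### 3.2 Main Results

**Theorem 3.1.** *Assume Hypothesis H and let $\max(0,1/2-\zeta)<a\le(1-\zeta)/2$. If a design-independent prior attains exponent $a$, then every algorithm that approximates its posterior satisfies*
$$
\limsup_{n\to\infty}\frac{\log\log\mathrm{time}(n)}{\log n}\ge a+\zeta .
$$

For time polynomial in $p$, the left side is at most $\zeta$. The next result is unconditional and shows that both the threshold and the time exponent are sharp.

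**Theorem 3.2.** *Consider the prior $\Pi^{(m)}$ in (2).*

1. *Let $0<a\le(1-\zeta)/2$ and $m=\lceil n^a\rceil$. The prior attains exponent $a$, and its posterior can be approximated in time $\exp(O(n^{a+\zeta}))$.*
2. *Let $m=\lceil\sqrt n\log n\rceil$. The prior attains every exponent $a<1/2-\zeta$, and its posterior can be approximated in time $p\,n^{O(1)}$.*
3. *Let $m=\lceil\sqrt{n\log p}\,\log n\rceil$ and raise the likelihood to the power $\log p$. The resulting pseudo-posterior satisfies (3) for every $a<(1-\zeta)/2$, and can be approximated in time $p\,n^{O(1)}$.*

Part 3 shows that a design-independent prior and efficient sampling are compatible with a nearly minimax rate once Bayes' rule is modified. Parts 1 and 2, together with Theorem 3.1, give the following.

**Corollary 3.3.** *Assume Hypothesis H, and consider design-independent priors.*

1. *The supremum of the exponents attained by posteriors that can be approximated in time polynomial in $p$ is $\max(0,1/2-\zeta)$.*
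2. *For every larger $a\le(1-\zeta)/2$, the least value of $\limsup_n\log\log\mathrm{time}(n)/\log n$, over priors attaining exponent $a$ and algorithms approximating their posteriors, is $a+\zeta$.*

For example, take $p=\lceil e^{\sqrt n}\rceil$. The Lasso has squared error $O(n^{-1/4})$, while under Hypothesis H none of these polynomial time posteriors attains any positive exponent.

## 4 Discussion

The Lasso has a polynomial rate as soon as $n$ is polynomially larger than $\log p$. Under Hypothesis H, a tractable posterior with a design-independent prior needs $n$ polynomially larger than $\log^2p$. This covers proper spike-and-slab and shrinkage priors, compressed regression with projections drawn independently of the data, and arbitrary mixtures of these. It also limits variational methods: they may be good estimators, but for a prior beyond the threshold they cannot satisfy (4) in polynomial time.

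The lower bound is a worst-case statement over designs, and does not settle the Gaussian design question raised by Kumar et al. (2026). We do not resolve subpolynomial factors, the boundary $a=1/2-\zeta$, or consistency at very slow rates. Priors built from $X$, such as those of Gao et al. (2020), are not covered. Whether they can attain the minimax exponent in polynomial time is a natural next question.

## 5 Appendix

Until the end of the proof of Theorem 3.1, fix $a$ as in that theorem and a prior $\Pi=\Pi_n$ satisfying (3). Fix $\delta$ with $0<20\delta<\min(a,a+\zeta-1/2)$. We take $n$ large. Implicit constants may depend on $a,\zeta,\delta,C$. "With high probability" (w.h.p.) means with probability tending to one, uniformly over the constructions below.

Put
$$
h=n^{-a/2+\delta},\qquad \eta=\sqrt n\log^4n,\qquad \bar s=n^{1-a-\zeta+2\delta},
$$
and let $b$ be the largest power of two not exceeding $n/\log^2n$. Choose a constant $R$, divisible by 8, with $R^{\delta/4}\ge3200$. Define
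$$
s_i=R^i\lceil n^{a-3\delta}\rceil,\quad L_i=\frac{\log p}{20R^i},\quad E_i=\Big(\frac{105}R\Big)^in^{1-a+\delta},\quad M_i=\frac{3200^{-i}}4 .
$$
Then $s_0\le\bar s\le\sqrt n$. Whenever $s_i\le\bar s$, we have $R^i\le\bar s/s_0$ and $3200^i\le n^{\delta/4}$. Substitution gives
$$
E_i\ge n^{a+\zeta-4\delta}\ge n^{1/2+\delta},\qquad L_i\ge n^\delta,\qquad s_iL_i\ge n^{a+\zeta-4\delta},\qquad \frac{bM_i^2}{s_i}\ge n^\delta E_i. \tag{5}
$$
In particular, $\eta=o(E_i)$.

We will repeatedly use the following inequality, in which $P$ projects orthogonally onto any subspace containing $\Delta$:
$$
-\tfrac12\|Pz\|^2-\|\Delta\|^2\le\langle z,\Delta\rangle-\tfrac12\|\Delta\|^2\le\|Pz\|^2-\tfrac14\|\Delta\|^2. \tag{6}
$$
If $P$ is fixed and has rank $k$, then $\|Pz\|^2\le2k+\eta$ with probability $1-o(1/n)$.

### Screening out large coefficient vectors

Let $n_0=\lceil n/2\rceil$, $\pi_0=\Pi(\|\gamma\|\le h)$, and
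$$
\mathcal H=\Big\{\theta\in\mathbb R^{n_0}:\sum_r\min(\theta_r^2,1)\le18Cn^{1-a}\Big\}.
$$
If $d^2(\theta,0)\le4Cn^{-a}$, the first $n_0$ coordinates of $\theta$ lie in $\mathcal H$.

**Proposition 5.1.** *We have $\pi_0>0$, and there is $X_*\in[-1,1]^{n_0\times p}$ such that*
$$
\Pi\{\|\gamma\|\le h,\ \|X_*\gamma\|\le\sqrt n\}\ge\pi_0/2,
$$
$$
V(X_*):=\int_{\|\gamma\|>h}\mathbf 1\{X_*\gamma\in\mathcal H\}\,e^{-\|X_*\gamma\|^2/4}\,d\Pi\le\pi_0\,n^{-\delta n/4}.
$$

**Proof.** For any $X_*$, apply (3) with $\gamma_0=0$ and all remaining rows zero. For some $z$ with $\|z\|^2\le2n$, the posterior probability of $X_*\gamma\in\mathcal H$ is at least $1/2$. By (6),
$$
\int e^{-\|X_*\gamma\|^2}d\Pi\le2e^{3n}\{\pi_0+V(X_*)\}. \tag{7}
$$

Now give $X_*$ independent uniform entries. For $\gamma\neq0$, the coordinates of $X_*\gamma$ are independent and have an even log-concave density with variance $\|\gamma\|^2/3$. Such a density is $O(1/\|\gamma\|)$ everywhere. By Chebyshev's inequality and unimodality, it gives $[-1,1]$ mass at least $\frac23(1\vee\|\gamma\|)^{-1}$. Hence the left side of (7) has expectation at least $e^{-O(n)}D$, where
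$$
D=\int(1\vee\|\gamma\|)^{-n_0}d\Pi>0.
$$

Next, $\mathbf 1_{\mathcal H}(\theta)\le\exp\{18Cn-n^a\sum_r\min(\theta_r^2,1)\}$, and
$$
\int_{\mathbb R} e^{-n^a\min(x^2,1)-x^2/4}\,dx=O(n^{-a/2}).
$$
For $\|\gamma\|>h$ we have $n^{-a/2}/\|\gamma\|\le n^{-\delta}/(1\vee\|\gamma\|)$. Therefore $\mathbb EV\le e^{O(n)}n^{-\delta n/2}D$.

Averaging (7) now yields $D\le e^{O(n)}\pi_0$. Thus $\pi_0>0$ and $\mathbb EV\le\pi_0n^{-\delta n/3}$. Also $\mathbb E\|X_*\gamma\|^2\le nh^2=o(n)$ for $\|\gamma\|\le h$. By Markov's inequality, both assertions hold w.h.p. ∎

Fix this $X_*$ from now on.

### Random designs and their marginal likelihoods

A *block* consists of a finite *menu* $\mathcal A\subset[-1,1]^b$ and a *target* $t\in\operatorname{conv}\mathcal A$. A *system* is a list of at most $\log n$ blocks $(\mathcal A_k,t_k)$ whose product menu $\mathcal D=\prod_k\mathcal A_k$ has at most $p^{1/10}$ elements. The first $n_0$ rows of the design are $X_*$. Each block occupies $b$ further rows, and unused rows are zero.

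At *level* $u$, let $J$ be a Poisson process on $\{1,\dots,p\}\times\{\pm1\}\times\mathcal D$, with intensity $e^u/(2|\mathcal D|)$ at each element. If $(j,\sigma,\alpha)$ is the only point of $J$ over $j$, put $\sigma\alpha$ in the block rows of column $j$. Otherwise put zero there. This defines $X$.

Let $\bar t\in\mathbb R^n$ have the targets in their blocks and zeros elsewhere, and set $y=\bar t+z$. Up to a factor depending only on $z$, the marginal likelihood is
$$
\widetilde Z=\int\exp\big\{\langle z,X\gamma-\bar t\rangle-\tfrac12\|X\gamma-\bar t\|^2\big\}\,d\Pi .
$$
We use levels in $I=[-0.8\log p,-0.7\log p]$.

We need a version of $\widetilde Z$ that increases with $J$. For $\|\gamma\|\le h$, let $H(\gamma)=\{j:|\gamma_j|>n^{-5}\}$, so that $|H(\gamma)|\le n^{10}$. A *configuration* is such a $\gamma$ together with a set $S$ of points of $J$ lying over distinct elements of $H(\gamma)$. Repeated points of $J$ are regarded as different points. The *load vector* and the *residuals* of the configuration are
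$$
w=(\sigma\gamma_j)_{(j,\sigma,\alpha)\in S},\qquad \Delta_*=X_*\gamma,\qquad \Delta_k=\sum_{(j,\sigma,\alpha)\in S}\sigma\gamma_j\alpha_k-t_k .
$$
Note that $\|w\|_1\le n^5$. Let $\Delta\in\mathbb R^n$ collect the residuals, and put
$$
\ell(v,z)=e^{\langle z,v\rangle-\|v\|^2/2}\,\mathbf 1\{\|v\|\le\sqrt n\log n\}.
$$
For a set $B$ of load vectors, define
$$
Z(u;B)=\int_{\|\gamma\|\le h}\sum_S\mathbf 1\{w\in B\}\,\ell(\Delta_*,z_*)\prod_k\ell(\Delta_k,z_k)\,d\Pi,
$$
where $z_*$ and $z_k$ are the corresponding parts of $z$. Write $Z(u)$ when $w$ is unrestricted. The term $S=\emptyset$ and Proposition 5.1 show that $Z(u)>0$.

**Proposition 5.2.** *Uniformly over systems and $u\in I$:*

*(a) W.h.p. over $J$, there is $\gamma_0$ with $\|\gamma_0\|_1\le1$ and $\|X\gamma_0-\bar t\|\le1/n$. The conditional law of $y$ is then within $1/n$ in total variation of an admissible model (1).*

*(b) $\widetilde Z/Z(u)\to1$ in probability. Configurations with $d^2(\Delta,0)>9Cn^{-a}$ carry a fraction $o_P(1)$ of $Z(u)$.*

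**Proof.** (a) W.h.p. no $j$ receives two points, since $pe^{2u}\to0$. The number $n_\alpha$ of points with label $\alpha$ is Poisson with mean at least $p^{1/10}$. Hence w.h.p. every $n_\alpha$ is at least $n^5$.

Write the list of targets as a convex combination $\sum_{\alpha\in\mathcal D}q_\alpha\alpha$. Set $\gamma_{0j}=\sigma q_\alpha/n_\alpha$ for $(j,\sigma,\alpha)\in J$, and zero elsewhere. This vector has $\ell_1$ norm one and reproduces all targets. Averaging over the signs gives $\mathbb E\|X_*\gamma_0\|^2\le n^{-4}$, and (a) follows.

(b) By (a) and (3), the set $G=\{\gamma:d^2(X\gamma,\bar t)\le4Cn^{-a}\}$ carries a fraction $1-o_P(1)$ of $\widetilde Z$.

For fixed $\gamma$ with $\|\gamma\|\le h$, let $\xi=\sum\sigma\gamma_j\alpha$, summed over points of $J$ with $j\notin H(\gamma)$. The Poisson exponential formula and $\cosh x-1\le x^2$ for $|x|\le1$ give
$$
\mathbb Ee^{\pm n^5\xi_r}\le\exp(n^{10}e^u)\le e
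$$
in each row $r$. Call $\gamma$ *irregular* if $\|\xi\|_\infty>n^{-3}$. This has probability at most $2ne^{1-n^2}$, so w.h.p. the irregular vectors have prior mass at most $\pi_0e^{-n^2/2}$.

Let $Z_{\rm full}$ be the part of $Z=Z(u)$ in which $S$ contains every point over $H(\gamma)$. For fixed $\gamma$, the probability that any such point exists is at most $n^{10}e^u=o(1)$. By Proposition 5.1, w.h.p. a prior mass of at least $\pi_0/4$ consists of regular vectors with no such point and with $\|X_*\gamma\|\le\sqrt n$. On $\|z\|^2\le2n$, (6) then gives
$$
\min(\widetilde Z,Z_{\rm full})\ge\pi_0e^{-O(n)}.
$$

By (6) and Proposition 5.1, three contributions are negligible relative to this bound: that of $G\cap\{\|\gamma\|>h\}$, that of irregular vectors, and that of regular vectors with $\|X\gamma-\bar t\|>\frac12\sqrt n\log n$. For all other $\gamma$ with $\|\gamma\|\le h$, the full configuration satisfies $\|\Delta-(X\gamma-\bar t)\|_\infty\le n^{-3}$. The integrands of $\widetilde Z$ and $Z_{\rm full}$ then agree within a factor $1+o(1)$. This proves (b) with $Z_{\rm full}$ in place of $Z$.

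Finally, for an element $\nu=(j,\sigma,\alpha)$ with intensity $\lambda_\nu$, let $Z_\nu(J)$ be the weight of the configurations with $j\in H(\gamma)$. Then $Z-Z_{\rm full}\le\sum_{\nu\in J}Z_\nu(J-\nu)$. Mecke's identity states that $\mathbb E\sum_{\nu\in J}f(\nu,J)=\sum_\nu\lambda_\nu\mathbb Ef(\nu,J+\nu)$. Since $Z(J+\nu)\ge Z(J)$, it gives
$$
\mathbb E\,\frac{Z-Z_{\rm full}}Z\le\sum_\nu\lambda_\nu\,\mathbb E\,\frac{Z_\nu(J)}{Z(J+\nu)}\le n^{10}e^u=o(1).\qquad∎
$$

**Proposition 5.3.**

*(a) If $\mathbb P\{\log Z(u;B)\ge x\}\ge1/n$, then $\mathbb P\{\log Z(u';B)\ge x-\eta\}\ge1-1/n$ for every $u'\ge u+2\log n$.*

*(b) Suppose that at each level of an interval of length $L$, with probability at least $3/4$,*
$$
x\le\log Z(u)\le x+E\qquad\text{and}\qquad Z(u;B)\ge Z(u)/2 .
$$
*Let $k$ be a positive integer with $L/k\ge8\log n$. There are $x'\ge x-2\eta$ and a subinterval of length $L/(2k)$ such that, at each of its levels, with probability at least $1-2/n$,*
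$$
x'\le\log Z(u;B)\le\log Z(u)\le x'+E/k+3\eta .
$$

**Proof.** (a) Given $J$, the function $z\mapsto\log Z(u;B)$ is either identically $-\infty$ or Lipschitz with constant $\sqrt n\log^2n$. By Gaussian concentration it is within $\eta/2$ of its conditional mean $F(J)$, except with probability $n^{-2}$. Thus $\mathbb P\{F(J)\ge x-\eta/2\}\ge1/(2n)$. The function $F$ is increasing, and the process at level $u'$ contains $n^2$ independent copies of $J$. At that level $F\ge x-\eta/2$ except with probability $e^{-n/2}$. Apply concentration again.

(b) Let $f(u)\in[x,x+E]$ be a median of $\log Z(u)$. Among $k$ equal pieces of the interval, some piece $[u',u'']$ has $f(u'')-f(u')\le E/k$. With probability at least $1/4$, $\log Z(u';B)\ge f(u')-\log2$. Part (a) gives the lower bound on the middle half of the piece, with $x'=f(u')-\log2-\eta$. On that half, $\mathbb P\{\log Z(u)\ge f(u'')+\eta+1\}<1/n$, since otherwise (a) would contradict the definition of $f(u'')$. This gives the upper bound. ∎

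We also record a first moment bound. Let $Z_*=\int_{\|\gamma\|\le h}\ell(X_*\gamma,z_*)\,d\Pi$ and $x_*=\mathbb E\log Z_*$. As above, $|\log Z_*-x_*|\le\eta$ with probability $1-o(1/n)$. For $u\in I$ and fixed $\gamma$, the expected number of sets $S$ with $|S|\ge j$ is at most $\sum_{l\ge j}(n^{10}e^u)^l\le2p^{-j/2}$. Suppose the spans of the menus have total dimension $k$. By (6) and Markov's inequality, with probability $1-o(1/n)$,
$$
\log Z(u;\,|S|\ge j)\le x_*+2k+3\eta-\tfrac j2\log p. \tag{8}
$$

### Adding a block

Say that $w$ *fits* a block $(\mathcal A,t)$ if there are $\alpha_\nu\in\mathcal A$ with $\|\sum_\nu w_\nu\alpha_\nu-t\|\le1/n$. Let $Z^+$ refer to the system with this block appended. The replacement argument below is a weighted form of an idea of McDiarmid (1981).

**Proposition 5.4.**

*(a) Suppose every $w\in B$ fits the new block and $\mathbb P\{\log Z(u;B)\ge x\}\ge1/2$. Then, for $u'\ge u+\log|\mathcal A|+2\log n$,*
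$$
\mathbb P\{\log Z^+(u')\ge x-2\eta\}\ge1-1/n.
$$

*(b) Let $k=\dim\operatorname{span}\mathcal A$, and couple the two systems by forgetting the new label. Suppose $\|\sum w_\nu\alpha_\nu-t\|^2\ge D\ge0$ for every $w\in B$ and every choice of labels. Then w.h.p.*
$$
\log Z^+(u;B)\le\log Z(u;B)+2k+\eta-D/4 .
$$

**Proof.** Part (b) follows from (6).

For (a), let $\xi_\nu$ be the Poisson counts of the old system at level $u$. At level $u+\log|\mathcal A|$, the counts $\xi_{\nu,\alpha}$ of the new system are independent, each with the law of $\xi_\nu$. For fixed $z$,
$$
Z(u;B)=\sum_Sc_S\prod_{\nu\in S}\xi_\nu ,\qquad c_S\ge0,
$$
where $S$ now runs over subsets of the old ground set. For each $(\gamma,S)$ with $w\in B$, select the first fitting assignment in a fixed order. This splits $c_S=\sum_\alpha c_{S,\alpha}$ over assignments $\alpha=(\alpha_\nu)_{\nu\in S}$. Put
$$
Y=\sum_{S,\alpha}c_{S,\alpha}\prod_{\nu\in S}\xi_{\nu,\alpha_\nu}.
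$$
When $\|z\|^2\le2n$, we have $Z^+(u+\log|\mathcal A|)\ge Y/2$.

As a function of the counts belonging to one $\nu$, $Y$ has the form $c+\sum_\alpha c_\alpha\xi_{\nu,\alpha}$ with nonnegative coefficients. For concave $\varphi$, Jensen's inequality gives
$$
\mathbb E\varphi\Big(c+\sum_\alpha c_\alpha\xi_{\nu,\alpha}\Big)\ge\mathbb E\varphi\Big(c+\xi_\nu\sum_\alpha c_\alpha\Big).
$$
Make this replacement for each $\nu$ in turn, with $\varphi(v)=\min(1,ve^{-x})$. We obtain $\mathbb E\varphi(Y)\ge\mathbb E\varphi(Z(u;B))\ge1/2$, so $\mathbb P(Y\ge e^x/4)\ge1/4$. Proposition 5.3(a) finishes the proof. ∎

Let $T_s(w)$ be the $\ell_1$ norm of $w$ after its $s$ largest entries in absolute value are removed. For finite $\mathcal V\subset[-1,1]^b$, define the menu
$$
[\mathcal V]=\{0\}\cup\{cv:\ v\in\mathcal V,\ c\in n^{-7}\mathbb Z\cap[-1,1]\}.
$$

**Proposition 5.5.** *Let $0<M\le1$, $v_1,\dots,v_s\in\mathcal V$ and $|\mu|\le M/(2s)$. Then $([\mathcal V],\mu\sum_lv_l)$ is a block, and every load vector with $T_s(w)\ge M$ fits it.*

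**Proof.** The target lies in the convex hull because $s|\mu|\le1$.

We form $s$ disjoint groups of entries of $w$, each with $\ell_1$ mass at least $M/(2s)$. If the $s$ largest entries are that large, use them singly. Otherwise the remaining entries are all smaller than $M/(2s)$ and have total mass at least $M$. Filling groups greedily then uses mass less than $M/s$ per group, so it succeeds.

If group $l$ has mass $m_l$, give its entries the labels $\operatorname{sign}(w_\nu)(\mu/m_l)v_l$. Give all other entries the label zero. This reproduces the target exactly. Rounding the multipliers changes the sum by at most $n^5n^{-7}\sqrt b\le1/n$. ∎

### A scale at which the coefficients cannot be split

Define
$$
B_i=\{w:T_{s_i}(w)\ge M_i\},\qquad B_i'=\{w:T_{2Rs_i}(w)\ge M_i/400\}.
$$

**Proposition 5.6.** *There are an index $i$ with $s_i\le\bar s$, a system of $i+1$ blocks with menus of size at most $n^9$, an interval $I_i\subset I$ of length $L_i$ with midpoint $u_i$, and a number $x_i$, such that*
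$$
\mathbb P\{x_i\le\log Z(u;B_i)\le\log Z(u)\le x_i+E_i\}\ge1-2/n\quad\text{for all }u\in I_i, \tag{9}
$$
$$
\mathbb P\{\log Z(u_i;B_i')\ge x_i-10E_i\}<1/n. \tag{10}
$$

**Proof.** We establish (9) for $i=0$, and move to $i+1$ whenever (10) fails.

*Initial block.* Let $\lambda=n^{(\delta-a)/2}$. Take the menu $\{\lambda\mathbf 1\}$ and target $\lambda\mathbf 1$. Since $b\lambda^2=o(E_0)$, the term $S=\emptyset$ and (8) with $j=0$ show that $|\log Z(u)-x_*|\le E_0/4$ w.h.p., for each $u\in I$.

The residual in this block is $\lambda(\sum w_\nu-1)\mathbf 1$. If $\|w\|_1<1/2$, then $d^2(\Delta,0)\gtrsim b\lambda^2/n\gg n^{-a}$. By Proposition 5.2(b), such configurations carry a negligible fraction of the weight. All other configurations belong to $B_0$, because the $s_0$ largest loads have total mass at most $h\sqrt{s_0}=o(1)$. Proposition 5.3(b) with $k=1$ gives (9), with $x_0\ge x_*-E_0$.

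*Induction step.* Suppose that (9) holds, (10) fails, and $s_{i+1}\le\bar s$. Let $\mathcal V$ consist of $2s_{i+1}$ columns of a $b\times b$ Hadamard matrix. Append the block with menu $[\mathcal V]$ and target
$$
t=\frac{2M_{i+1}}{s_{i+1}}\sum_{v\in\mathcal V}v .
$$
Since $M_i/400=8M_{i+1}$, every $w\in B_i'$ fits this block by Proposition 5.5. Apply Proposition 5.3(a) to the failure of (10), and then Proposition 5.4. At each level in the last quarter of $I_i$, w.h.p.
$$
x_i-11E_i\le\log Z^+(u)\le x_i+2E_i .
$$

Now let $w\notin B_{i+1}$, with any assignment of labels. Its $s_{i+1}$ largest loads leave at least $s_{i+1}$ elements of $\mathcal V$ unused. On $s_{i+1}$ such elements the target coefficients sum to $2M_{i+1}$, and the other loads supply less than $M_{i+1}$. By orthogonality, Cauchy–Schwarz and (5), the squared residual is at least
$$
bM_{i+1}^2/s_{i+1}\ge n^\delta E_{i+1}\gg E_i.
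$$
Proposition 5.4(b) shows that these configurations carry a negligible fraction of $Z^+(u)$.

Apply Proposition 5.3(b) with $L=L_i/4$, $E=13E_i$ and $k=R/8$. Since $104E_i/R+3\eta\le E_{i+1}$, we obtain (9) at stage $i+1$, with $x_{i+1}\ge x_i-12E_i$.

*Termination.* At every stage $x_i\ge x_*-25E_0$, and the menus span a total dimension $O(\sqrt n)$. If $s_{i+1}>\bar s$, membership in $B_i'$ requires $|S|>\bar s$. Since $\bar s\log p\ge n^\delta E_0$, (8) then implies (10). ∎

### Encoding a formula

A label cover instance is a bipartite multigraph with a map $\pi_e:\Sigma\to\Sigma$ on each edge $e=(l,r)$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $l$ to the label of $r$. The *value* is the largest fraction of edges satisfied by a labeling. We use the following theorem of Moshkovitz and Raz (2010).

> For every constant $\varepsilon>0$ there are a finite alphabet $\Sigma$ and a polynomial time reduction from 3SAT with $N$ clauses to label cover with at most $N^{1+o(1)}$ edges. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\varepsilon$.

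We convert label cover into sparse approximation, in the spirit of Arora et al. (1997). Suppose there are $Q$ edges. For $v=(v_e)_e$ with $v_e\in\mathbb R^\Sigma$, write $\pi_ev_e$ for the pushforward of $v_e$. Let $\bar v_l$ be the average of $v_e$ over the edges at a left vertex $l$. Let $\bar v_r$ be the average of $\pi_ev_e$ over the edges at a right vertex $r$. Define a linear map $A$ and a vector $q$ by
$$
(Av)_e=\Big(\sum_{c\in\Sigma}v_e(c),\ \ v_e-\bar v_l,\ \ \pi_ev_e-\bar v_r\Big),\qquad q_e=(1,0,0).
$$
With $D_\Sigma=2|\Sigma|+1$, the output has dimension $D_\Sigma Q$, and
$$
\|Av\|_1\le5\|v\|_1,\qquad\|Av\|^2\le D_\Sigma\|v\|^2 .
$$
If a labeling satisfies every edge, the indicators of its left labels solve $Av=q$.

**Proposition 5.7.** *Let $k$ be a positive integer. If the value is less than $1/(64k^2)$, then every $v$ with at most $kQ$ nonzero entries has $\|Av-q\|_1>Q/10$.*

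**Proof.** Otherwise, at least a quarter of the edges have both $\|(Av-q)_e\|_1\le1/5$ and $|\operatorname{supp}v_e|\le4k$. At each vertex, list the $4k$ labels on which $\bar v$ is largest in absolute value, or all labels if there are fewer.

Take one of these edges. Let $\epsilon_2,\epsilon_3$ be the $\ell_1$ norms of the last two components of $(Av)_e$. Since $\bar v_l$ is within $\epsilon_2$ of a $4k$-sparse vector, it has mass at most $\epsilon_2$ outside its list. So $v_e$ has mass at most $2\epsilon_2$ there. Similarly, $\pi_ev_e$ has mass at most $2\epsilon_3$ outside the list of $r$.

If no listed label of $l$ mapped to a listed label of $r$, we would have $|\sum_cv_e(c)|\le2\epsilon_2+2\epsilon_3\le2/5$. But this sum is at least $4/5$. Hence a random labeling from the lists satisfies an expected fraction at least $\frac14(4k)^{-2}$ of the edges, a contradiction. ∎

### Proof of Theorem 3.1

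Suppose an algorithm violates the conclusion. Take $\delta$ small enough that both $p$ and $\mathrm{time}(n)$ are at most $\exp(n^{a+\zeta-7\delta})$ for large $n$. Fix the objects of Proposition 5.6, and write $s,M,E,x$ for $s_i,M_i,E_i,x_i$. They do not depend on the formula to be decided.

**Step 1: the last block.** Take a formula with $N=\lfloor n^{a+\zeta-6\delta}\rfloor$ clauses. Reduce it to label cover with a fixed $\varepsilon<1/(1024R^2)$. Disjoint copies do not change the value, so we may assume
$$
s\le Q\le n^{a+\zeta-5\delta}.
$$
Divide the edges into $s$ groups of at most $2Q/s$ edges. For each group, and each choice of one label for each of its edges, let $\chi$ be the corresponding zero-one vector in the domain of $A$.

Following Ailon and Chazelle (2009), let $U$ consist of $D_\Sigma Q\le b$ Hadamard columns multiplied by independent random signs. Then $\|Uv\|^2=b\|v\|^2$. Put
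$$
\mu=\frac M{2s},\qquad t=\mu\kappa Uq,\qquad C_1=19200\,D_\Sigma,
$$
where $\kappa$ is an integer power of two chosen so that
$$
C_1E\le\|t\|^2=\mu^2\kappa^2bQ\le4C_1E .
$$
Let $\mathcal V$ consist of those vectors $\kappa UA\chi$ that lie in $[-1,1]^b$, and let $\mathcal A=[\mathcal V]$. By (5),
$$
\log|\mathcal A|=O(\log n+Q/s)=o(L_i),\qquad\dim\operatorname{span}\mathcal A=O(Q)=o(E). \tag{11}
$$

For fixed $\chi$, each entry of $\kappa UA\chi$ is a Rademacher sum with variance
$$
O(\kappa^2Q/s)=O\big(Es/(bM^2)\big)=O(n^{-\delta}).
$$
If the formula is satisfiable, Hoeffding's inequality shows that w.h.p. the $s$ vectors $v_1,\dots,v_s$ arising from a fixed perfect labeling all belong to $\mathcal V$. In that case $t=\mu\sum_lv_l\in\operatorname{conv}\mathcal A$.

Test whether $t\in\operatorname{conv}\mathcal A$ by linear programming, and reject the formula if it is not. Otherwise, condition on $U$. For every $\omega\in[-1,1]$, appending $(\mathcal A,\omega t)$ gives a system, since the product menu has size $p^{o(1)}$.

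Generate one design $X$ at level $u_i$ and one noise vector $z$, and use them for all $\omega$. The responses are $y_\omega=y_0+\omega t$, with $t$ padded by zeros. Write $Z_\omega$ and $\widetilde Z_\omega$ for the corresponding total weights.

**Step 2: a gap in the marginal likelihood.** By (9), (11) and Proposition 5.4(b), $\log Z_\omega\le x+2E$ w.h.p. for each $\omega$. Every load vector fits the target zero. Proposition 5.4(a), started at the left endpoint of $I_i$, therefore gives $\log Z_0\ge x-E$ w.h.p.

In the satisfiable case, Proposition 5.5 shows that every $w\in B_i$ fits $\omega t$. The same argument then gives, for each fixed $\omega$, w.h.p.
$$
x-E\le\log Z_\omega\le x+2E. \tag{12}
$$

In the unsatisfiable case, take $\omega=1$ and $w\notin B_i'$. Any assignment of labels has residual $\mu\kappa U(Av-q)$, where
$$
v=\mu^{-1}\sum_\nu w_\nu c_\nu\chi_\nu,\qquad|c_\nu|\le1.
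$$
The $2Rs$ largest loads contribute a vector with at most $4RQ$ nonzero entries. The remaining loads contribute $\ell_1$ norm at most $\mu^{-1}(M/400)(2Q/s)=Q/100$. Proposition 5.7 gives $\|Av-q\|_1\ge Q/10-5Q/100=Q/20$. By Cauchy–Schwarz, the squared residual is at least $\|t\|^2/(400D_\Sigma)\ge48E$.

By (9) and Proposition 5.4(b), these configurations have log weight at most $x-11E+o(E)$. By (10), those in $B_i'$ have log weight at most $x-10E+o(E)$. Thus, in the unsatisfiable case, w.h.p.
$$
\log(Z_1/Z_0)\le-8E. \tag{13}
$$

**Step 3: detecting the gap.** We use a discrete form of path sampling (Gelman and Meng, 1998). Let
$$
\psi(\omega)=\log\int e^{\omega\langle t,X\gamma\rangle}\,\Pi(d\gamma\mid X,y_0).
$$
Expanding the likelihood gives
$$
\psi(\omega)=\tfrac12\omega^2\|t\|^2+\omega\langle z,t\rangle+\log(\widetilde Z_\omega/\widetilde Z_0).
$$
By Proposition 5.2(b), for each fixed $\omega$,
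$$
\psi(\omega)=\tfrac12\omega^2\|t\|^2+\log(Z_\omega/Z_0)+o_P(E). \tag{14}
$$

Put $K=4C_1$, a constant. For $k=0,\dots,K-1$, run the algorithm on $(X,y_{k/K})$ to obtain $\hat\theta_k$. By Proposition 5.2(a), (4) applies to all these calls.

Under the posterior given $y_\omega$, the expectation of $e^{\pm\langle t,X\gamma\rangle/K}$ is $e^{\psi(\omega\pm1/K)-\psi(\omega)}$. Consequently
$$
\psi(\omega)-\psi(\omega-1/K)-\log n\le\frac{\langle t,\theta^*\rangle}K\le\psi(\omega+1/K)-\psi(\omega)+\log n .
$$
For the posterior mean this is Jensen's inequality. For a posterior draw it holds with probability at least $1-2/n$, by Markov's inequality. Replacing $\theta^*$ by $\hat\theta$ costs at most $n^{1/4}\|t\|$, which is $o(E)$ by (5).

Set $W=K^{-1}\sum_k\langle t,\hat\theta_k\rangle$. Summing the inequalities gives, w.h.p.,
$$
\psi(1-1/K)-\psi(-1/K)-o(E)\le W\le\psi(1)+o(E).
$$
For a satisfiable formula, (12) and (14) yield
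$$
W\ge\tfrac12\|t\|^2-\|t\|^2/K-3E-o_P(E)\ge\tfrac12\|t\|^2-4E-o_P(E).
$$
For an unsatisfiable formula, (13) and (14) yield $W\le\frac12\|t\|^2-8E+o_P(E)$. Accepting when $W\ge\frac12\|t\|^2-6E$ therefore decides the formula w.h.p.

**Step 4: circuit size.** The algorithm reads at most $\mathrm{time}(n)$ digits of any input entry. Hardwire that many digits of each entry of $X_*$, together with the objects of Proposition 5.6 to sufficient precision. Constructing the menu, solving the linear program and generating the random inputs with error $o(1)$ all take time polynomial in $p$ and $\mathrm{time}(n)$.

Majority voting and fixing the random bits (Adleman, 1978) give deterministic circuits of size $\exp(O(n^{a+\zeta-7\delta}))$. This is at most $\exp(N^{1-c})$ for some $c>0$. Every large $N$ arises from some $n$, because $a+\zeta<1$. This contradicts Hypothesis H. ∎

### The matching upper bounds

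We use duplicated variables, as in Ginibre (1970) and Regev and Stephens-Davidowitz (2017), followed by the local-to-global argument of Alev and Lau (2020) and Anari et al. (2020). Guo et al. (2026) prove a related mixing theorem for signed sums of short vectors under different weights.

**Proposition 5.8.** *Let $k\le n^2$, and let $v_1,\dots,v_k$ have norm at most $2/\log n$. Give $\sigma\in\{\pm1\}^k$ probability proportional to $\exp(-\|\sum\sigma_lv_l\|^2/4)$. For large $n$, every $g\in\mathbb R^k$ satisfies $\mathbb E\langle g,\sigma\rangle^2\le\frac32\|g\|^2$.*

**Proof.** Let $\xi_l=\langle v_l,\xi\rangle$ with $\xi\sim\mathcal N(0,I/2)$. The weight of $\sigma$ is $\mathbb Ee^{\mathrm i\sum\sigma_l\xi_l}$. Summing over signs gives
$$
\mathbb E\langle g,\sigma\rangle^2=\frac{\mathbb E\big[\{\sum g_l^2\sec^2\xi_l-(\sum g_l\tan\xi_l)^2\}\prod\cos\xi_l\big]}{\mathbb E\prod\cos\xi_l}. \tag{15}
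$$
For $c\in\mathbb R^k$, put $F_c=\prod|\cos(\xi_l+c_l)|$ and $G=\max_c\mathbb EF_c$. Let $\Omega=\{\max_l|\xi_l|\le\pi/8\}$ and $G_0=\mathbb E[F_0;\Omega]$.

An exponential tilt of a Gaussian is a translation. Hence $\mathbb E[e^{\lambda\xi_l}F_c]\le e^{\lambda^2/\log^2n}G$ for every real $\lambda$. Chernoff's bound gives, for all $c$,
$$
\mathbb E[F_c;\Omega^c]\le\varepsilon G,\qquad\varepsilon=2k\exp(-\pi^2\log^2n/256).
$$

Let $f(x)=\cos x\,\mathbf 1\{|x|\le\pi/2\}$, an even log-concave function. Reduce each $c_l$ modulo $\pi$ to $[-\pi/2,\pi/2]$. Set $c_l'=c_l$ if $|c_l|\le3\pi/8$, and $c_l'=0$ otherwise. On $\Omega$ we have $F_c\le\prod f(\xi_l+c_l')$. By Prékopa's theorem, the expectation of this product is an even log-concave function of $c'$, so it is largest at zero. Thus $G\le G_0+2\varepsilon G$.

The denominator of (15) is therefore at least $G_0-\varepsilon G=(1-o(1))G_0$. The event $\Omega$ contributes at most $\sec^2(\pi/8)\|g\|^2G_0$ to the numerator. The integrand of the numerator expands as
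$$
\|g\|^2\prod_l\cos\xi_l-\sum_{l\ne l'}g_lg_{l'}\sin\xi_l\sin\xi_{l'}\prod_{j\ne l,l'}\cos\xi_j .
$$
Each trigonometric product has absolute value of the form $F_c$, so $\Omega^c$ contributes at most $k\varepsilon G\|g\|^2$. Since $k\varepsilon\to0$ and $\sec^2(\pi/8)<1.2$, the result follows. ∎

### Proof of Theorem 3.2

Let $\beta\in\{1,\log p\}$ be the power of the likelihood.

**Rates.** We use Maurey's sampling argument. Draw $m$ independent signed coordinate vectors with mean $\gamma_0$. Their average $\gamma$ has $\mathbb E\|X(\gamma-\gamma_0)\|^2\le n/m$. So some point of prior mass at least $(2p)^{-m}$ satisfies this bound.

With probability at least $1-2/p$, $\|X'z\|_\infty\le2\sqrt{n\log p}$. Then $|\langle z,X(\gamma-\gamma_0)\rangle|\le4\sqrt{n\log p}$ on the support of the prior. The posterior mass of $\{\|X(\gamma-\gamma_0)\|^2>r^2\}$ is consequently at most
$$
(2p)^m\exp\Big\{\beta\Big(8\sqrt{n\log p}+\frac n{2m}-\frac{r^2}2\Big)\Big\}.
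$$
This equals $(2p)^{-m}$ when
$$
\frac{r^2}n=16\sqrt{\frac{\log p}n}+\frac1m+\frac{4m\log(2p)}{\beta n}.
$$
Substituting the three choices of $(m,\beta)$ gives the three rate claims.

**Computation.** For part 1, enumerate the $(2p)^m$ projections.

For parts 2 and 3, each vector $\sqrt\beta X\phi_l/m$ has norm at most $1/\log n$. Fix any set of rows of $\Phi$, and draw two independent copies of the remaining $k$ rows from their conditional posterior. Condition on the unordered pair of values in each row. By the parallelogram identity, the signs that allocate these values to the two copies have the law in Proposition 5.8. It follows that, for all functions $f_l$,
$$
\operatorname{Var}\sum_lf_l(\phi_l)\le\tfrac32\sum_l\operatorname{Var}f_l(\phi_l).
$$

For any function $f$ of the free rows, take $f_l=\mathbb E(f\mid\phi_l)$. Since $\sum_l\operatorname{Var}f_l=\operatorname{Cov}(f,\sum_lf_l)$, Cauchy–Schwarz gives $\sum_l\operatorname{Var}f_l\le\frac32\operatorname{Var}f$. Revealing one of the $k$ rows at random thus leaves, on average, at least a fraction $1-3/(2k)$ of the variance. Iterating from $k=m$ to $k=2$ gives
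$$
\frac1m\sum_l\mathbb E\operatorname{Var}(f\mid\phi_j,\ j\ne l)\ge\prod_{k=2}^m\Big(1-\frac3{2k}\Big)\operatorname{Var}f\ge\frac{\operatorname{Var}f}{2m^2}.
$$

The random scan Gibbs sampler has nonnegative spectrum, and this inequality bounds its spectral gap below by $1/(2m^2)$. W.h.p. $\|y\|\le3\sqrt n$, and every state then has posterior probability at least $\exp\{-O(m\log p+\beta n)\}$. The sampler therefore reaches total variation error $1/n$ in $n^{O(1)}$ steps.

Each step evaluates $2p$ weights to $n^{O(1)}$ digits. This gives a posterior draw in time $p\,n^{O(1)}$. Since $\|X\gamma\|\le\sqrt n$, averaging $n^2$ independent runs gives the posterior mean to the accuracy in (4). ∎
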